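\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cell}{\operatorname{cell}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Task Systems, Servers and Taxis with Predicted Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast of an online input often names the right events and gets their timing wrong. Rao \cite{Rao} showed that in uniform metrical task systems, predicted saturation times with $\ell_1$ error $\eta$ per phase give competitive ratio $O(\sqrt\eta)$. He left general metrics and randomized algorithms open.

We study both questions for an oracle that predicts the arrival time of each task. For arbitrary task systems the square root is the exact answer. A deterministic algorithm attains it on every metric, with any number of states, and randomization does not improve it.

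Our main result is that server problems do exponentially better. On every metric space and for every $k$, the $k$-server problem and the more general $k$-taxi problem have a randomized $O(\log^5 m)$-competitive algorithm, where $m$ is the edit distance between the forecast and the input. For timing errors, $m\le2\eta$. The ratio depends on no other parameter, and there is no additive term. We also show that $\Omega(\log^2 m)$ is necessary, and $\Omega(m)$ without randomization.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

We consider an online algorithm that receives a forecast of its input before it starts. The tasks may then arrive in a different order, and the error $\eta$ is the total difference between predicted and true arrival times. For server problems we also allow requests that were never predicted and predicted requests that never come. We count all of these mistakes by the edit distance $m$.

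In Rao's analysis \cite{Rao}, the error takes over the role that the number of states plays without advice. We ask how far this extends beyond uniform metrics, and we obtain two answers.

For general task systems of diameter $D$, the optimal competitive ratio is $\Theta(1+\sqrt{\eta D/\OPT})$, for deterministic and randomized algorithms alike (Theorem~\ref{thm:mts}).

For $k$-server and $k$-taxi, a randomized algorithm has expected cost $O(\log^5(m+2))\cdot\OPT$ on every metric space (Theorem~\ref{thm:main}). It does not need to know $m$. The bound is independent of $k$, of the length of the input, and of the size, dimension and aspect ratio of the space. To our knowledge, the published guarantees for these problems either grow at least linearly with the error or depend on one of those parameters. Our ratio is optimal up to the exponent of the logarithm (Theorem~\ref{thm:lower}).

\subsection{Definitions}

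Throughout, $(S,d)$ is a finite metric space of diameter $D$, and $\OPT$ is the optimal offline cost of the input $\sigma$. Randomized algorithms face an oblivious adversary.

In a \emph{metrical task system}, a task assigns a processing cost to each state in $S$. The algorithm sees the task, moves to a state, and pays the distance moved plus the processing cost there.

In the \emph{$k$-taxi problem}, the algorithm controls $k$ taxis in $S$. A request is a pair of points $(a,b)$. Some taxi must move to $a$, and it is then carried to $b$ for free. The algorithm pays for all other movement. This is the hard version of the problem \cite{CK}. The \emph{$k$-server problem} is the case $a=b$.

For multisets $X,Y$ of equal size, $\dist(X,Y)$ is the cost of a cheapest perfect matching between them. By Kantorovich duality it is a norm of the signed measure $X-Y$.

The \emph{forecast} is a sequence $\hat\sigma$ of tasks or requests. Suppose that $\sigma$ is a reordering of $\hat\sigma$. Let $h[t]$ be the position in $\hat\sigma$ of the task arriving at time $t$, with identical tasks matched in order of appearance. The \emph{timing error} is
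\[
\eta=\sum_t |h[t]-t|.
\]
For arbitrary $\sigma$, the \emph{edit distance} $m$ is the least number of insertions and deletions that turn $\hat\sigma$ into $\sigma$. A reordering has at most $\eta$ positions with $h[t]\ne t$, so it satisfies $m\le2\eta$.

\subsection{Previous Work}

\subsubsection{Metrical Task Systems and Server Problems}

Borodin, Linial and Saks \cite{BLS} introduced task systems and showed that the deterministic ratio on $n$ states is $2n-1$. The randomized ratio on worst-case metrics is $\Theta(\log^2 n)$ \cite{BCLL,BCR}. For $k$-server, ratios polylogarithmic in $k$ and $n$ were obtained in \cite{BBMN,BCLLM}. A recent preprint of OpenAI \cite{OAI} gives $O(\log^2k)$ on every metric, matching the lower bound of Bubeck, Coester and Rabani \cite{BCR}. For $k$-taxi, Gupta, Kumar and Panigrahi \cite{GKP} give a ratio polylogarithmic in $k$, $n$ and the aspect ratio.

We will repeatedly combine algorithms by switching between them, as in \cite{FRR}.

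\begin{lemma}\label{lem:switch}
Suppose we follow schedules $A_1,A_2,\dots$ in turn, each simulated from the same start on the same input. If $A_j$ has paid at most $B_j$ by the time we stop following it, then we pay at most $3\sum_jB_j$.
\end{lemma}

\begin{proof}
After the same prefix, the distance between two schedules is at most the sum of their costs. This also holds for taxis, because a ride leaves the difference of two configurations unchanged. So the $j$th switch costs at most $B_j+B_{j+1}$.
\end{proof}

\subsubsection{Machine Learned Advice}

Lykouris and Vassilvitskii \cite{LV} used predicted next-arrival times for paging and obtained a square-root dependence on the error. Rohatgi \cite{Roh} improved it to a logarithm. Rao \cite{Rao} predicts the time at which each state of a uniform task system saturates. He proves a tight $\Theta(\sqrt\eta)$ bound for deterministic phase algorithms and an $\Omega(\log\eta)$ bound for randomized ones.

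One predicted time per point does not suffice on other metrics. Already for weighted paging, exact next-arrival times do not improve the worst-case ratio \cite{JPS,ACEPS}. This is why our oracle predicts every arrival. Jiang, Panigrahi and Sun \cite{JPS} also predict stretches of the request sequence, and obtain bounds for weighted paging that are linear in the error.

On general metrics, most work predicts the actions of a good algorithm \cite{ACEPS,CSW,CLWX}. Coester, Tudose and Turoczy \cite{CTT} instead predict a dual solution, which can be computed from a forecast of the tasks. The error terms in these results are linear as well. The closest analogue of our main theorem is due to Azar, Panigrahi and Touitou \cite{APT}. For Steiner tree, facility location and related problems, they replace the number of requests in the competitive ratio by the number of mispredicted ones.

Our algorithm borrows four tools. It maintains nested optimal matchings, like the permutation algorithm of \cite{KP,KMV}. It follows a perturbed leader \cite{KV}. The perturbation uses the exponential shifts of Miller, Peng and Xu \cite{MPX}. Finally, it partitions the space by Bartal's random ball carving \cite{Bar}, applied online as in \cite{BFU}.

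\section{Results}

We begin with general task systems. This case introduces one idea that we need later, and it shows why a logarithmic bound has to use the structure of server requests.

\subsection{A Motivating Discussion}

A natural plan is to solve the forecast optimally and process each task in the state assigned to it. This plan can lose twice. The predicted order may be much more expensive than the true one, and following it out of order adds further cost. We avoid the first loss by being optimistic: we solve a cheap order that is close to the forecast.

\begin{theorem}\label{thm:mts}
(a) Every metrical task system has a deterministic algorithm whose cost on any reordering of the forecast is
\[
O\Big(\OPT+\sqrt{\eta\cdot\min(D,\OPT)\cdot\OPT}\Big).
\]
(b) For all positive integers $b,P$ there are a uniform task system, a forecast and a random reordering of it, always satisfying $P\le\OPT\le2P$ and $\eta\le16b^2P$, on which every algorithm has expected cost at least $bP/4$.
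\end{theorem}

\begin{proof}
(a) Suppose first that we have bounds $L$ and $\eta_0$ on the optimal cost and the timing error of the prefix seen so far. Put $D'=\min(D,2L)$. Call a sequence of distinct entries of $\hat\sigma$ \emph{plausible} if its timing error is at most $\eta_0$ and it can be served at cost at most $L$. Let $\sigma'$ be a longest plausible sequence, with such a schedule $x_1,\dots,x_{T'}$. The true prefix is plausible, so its length is at most $T'$.

If the task at time $t$ has position $p$ in $\sigma'$, process it in $y_t=x_p$. Otherwise let $y_t$ be its cheapest state within distance $L$ of the start. Processing costs at most $2L$ in total. Movement costs at most $L+2\sum_t d(x_t,y_t)$, and every term of the sum is at most $D'$.

Fix an integer $w\ge1$. Call $t$ \emph{good} if its task has a position $p$ in $\sigma'$ with $|p-t|\le2w$. Each step of the schedule $x$ lies between $t$ and $p$ for at most $4w$ good times, so these contribute at most $4wL$ to the sum. Every other time is of one of three kinds.
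\begin{itemize}
\item $|h[t]-t|>w$. There are at most $\eta_0/w$ of these.
\item The task has position $p$ in $\sigma'$ and $|h[t]-p|>w$. There are at most $\eta_0/w$ of these.
\item The task is not in $\sigma'$ and $h[t]\le T'+w$. At least $T'-\eta_0/w$ of the first $T'+w$ entries of $\hat\sigma$ are in $\sigma'$, so there are at most $w+\eta_0/w$ of these.
\end{itemize}
The cost is therefore $O(wL+D'\eta_0/w)$. The best choice of $w$ gives $O(L+\sqrt{\eta_0D'L})$.

To remove the assumption, stay at the start while the optimal cost is zero. Afterwards let $L$ be the current optimal cost rounded up to a power of two. Let $\eta_0$ be the maximum of $L/D'$ and the current timing error, rounded likewise. Whenever either changes, switch to the corresponding schedule. Its cost bound is now $O(\sqrt{\eta_0D'L})$, which grows by a factor of at least $\sqrt2$ at every switch. Lemma~\ref{lem:switch} gives the claim.

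(b) The states are the subsets of $\{1,\dots,4b\}$ of size $2b$, at mutual distance $1$. Task $T_i$ costs $0$ in the states containing $i$ and $1$ elsewhere. The forecast repeats the block $T_1,\dots,T_{4b}$ exactly $P$ times. The input permutes each block independently and uniformly, so $\eta\le16b^2P$. Every schedule pays at least $1$ per block, and two moves per block suffice.

Before each of the first $b$ tasks of a block, at least $b$ of the remaining tasks lie outside the algorithm's state. With probability at least $1/4$ one of them comes next, and the algorithm pays at least $1$ whether or not it moves.
\end{proof}

In part (b), one task rules out half of exponentially many states, all far from each other. The $k$-server problem also has exponentially many states, but each request concerns only one point. We now exploit this.

\subsection{A Polylogarithmic Ratio for Servers and Taxis}

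\begin{theorem}\label{thm:main}
For every metric space and every $k$, there is a randomized $k$-taxi algorithm whose expected cost is at most $C\log^5(m+2)\cdot\OPT$ for every forecast and every input. Here $C$ is an absolute constant. In particular, on reorderings of the forecast its ratio is $O(\log^5(\eta+2))$.
\end{theorem}

We first describe the plan. We fix an optimistic reference solution and record our deviation from it by \emph{tokens}, which mark the reference taxis that we have taken away. There are only polynomially many tokens in $m$, but they can wander through an arbitrarily large space. We use the forecast to confine them, at the moments when errors occur, to $m^{O(\log m)}$ small balls. A randomly perturbed optimum moves little between these balls. We visit that optimum after each error, and rely on the forecast in between.

In this subsection we are given numbers $m_0\ge2$ and $L>0$. An input is \emph{admissible} if its optimal cost is at most $L$ and it is within edit distance $m_0$ of some prefix of $\hat\sigma$. We build an algorithm that serves any admissible input at cost $O(L\log^5m_0)$ with probability at least $1/2$. It is allowed to give up otherwise. Section~\ref{sec:robust} derives the theorem from this.

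\subsubsection*{Step 1: From taxis to tokens}

The \emph{slot game} is played with slots located at points of $S$. Each slot is open during one interval of time. Tokens sit in open slots, at most one per slot. The player may rearrange them at any time and pays the distance moved. Initially there are $k$ open slots and no tokens. There are two kinds of operations.
\begin{itemize}
\item In a \emph{regular} operation one slot closes, and a token in it must move to another open slot. After that, a new slot opens. The player knows the list of regular operations in advance, and some prefix of the list takes place. The initial slots and those opened by the list are called \emph{foreseen}.
\item An \emph{irregular} operation comes without warning. Either a \emph{permanent} slot opens, which never closes, or a token is born at some point and must move to an open slot.
\end{itemize}
A schedule is \emph{lazy} if a token moves only when it is born or when its slot closes. Lemma~\ref{lem:switch} holds for this game with the same proof.

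\begin{lemma}\label{lem:reduce}
An admissible input can be converted, online and deterministically, into a slot game with fewer than $q=48m_0^2$ irregular operations, such that:
\begin{enumerate}
\item[(i)] any online play of cost $B$ gives an online taxi schedule of cost at most $B+L$;
\item[(ii)] some lazy schedule has cost at most $2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The reference.} Take the longest prefix of $\hat\sigma$ that is within edit distance $m_0$ of a sequence $\sigma'$ of optimal cost at most $L$. The reference is an optimal solution of $\sigma'$ that moves a taxi only to serve a request. An admissible $\sigma$ is within distance $m_0$ of a prefix of $\hat\sigma$ that is no longer than the chosen one. Hence $\sigma$ is within distance $e=2m_0$ of a prefix of $\sigma'$.

\emph{The alignment.} Pad $\sigma'$ with blanks and read it from left to right. The \emph{offset} is the number of entries read minus the number of requests received. If the new request equals the next entry, read that entry and call the request a \emph{match}. Otherwise call it a \emph{surprise}, so that the offset drops by one. If the offset reaches $-e-1$, read $2e+1$ more entries and call the nonblank ones \emph{phantoms}. Thus each surprise moves the offset one step around the cycle $e,e-1,\dots,-e$.

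Apart from at most $e$ requests, $\sigma$ consists of at most $e+1$ runs, on each of which $\sigma_t=\sigma'_{t+\delta}$ for a fixed $\delta\in[-e,e]$. Once the offset equals $\delta$, the rest of the run matches. So there are at most $e+2e(e+1)$ surprises. The offset never exceeds $e$, so the phantoms outnumber the surprises by at most $e$. Together they number at most $4e^2+7e$.

\emph{The game.} There is a foreseen slot for each period in which a reference taxi stands still. When the reference serves $(a,b)$, the slot $s$ of its taxi closes and a new slot opens at $b$. This is the regular operation of that entry, and the reference pays $d(s,a)$ for it. We translate an item $(a,b)$ as follows.
\begin{itemize}
\item Match: perform its regular operation.
\item Surprise: a token is born at $a$, and then a permanent slot opens at $b$.
\item Phantom: a permanent slot opens at $a$, its regular operation is performed, and then a token is born at $b$.
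\end{itemize}
There are at most $8e^2+14e<12e^2=q$ irregular operations. Between items, exactly $k$ open slots are free of tokens.

(i) Keep the taxis at the free slots, so that a token move corresponds to the opposite taxi move. At a match, $s$ is free when it closes, and its taxi serves the request at cost $d(s,a)$. At a surprise, the taxi from the new token's slot serves the request. Over a phantom, the multiset of free slots changes by the token moves and by replacing $s$ with $a$. Realizing this change costs at most the token movement plus $d(s,a)$. The terms $d(s,a)$ sum to at most $L$.

(ii) Pair the taxis of an optimal solution for $\sigma$ with the free slots, and let $\Phi$ be the total distance within pairs. Initially $\Phi=0$, and a paid move of that solution raises $\Phi$ by at most its length. Every open slot has one \emph{holder}, either a token or its paired taxi. For a real request $(a,b)$, let $o$ be the optimal taxi, now at $a$, and let $s_o$ be its slot.

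At a match with $s\ne s_o$, transfer the holder of $s$ to $s_o$. The token cost or increase of $\Phi$ is at most $d(s,a)+d(a,s_o)$. At every match, pair $o$ with the new slot at $b$, which lowers $\Phi$ by $d(a,s_o)$. At a surprise, send the new token to $s_o$ and pair $o$ with the permanent slot. The cost equals the drop in $\Phi$. At a phantom, transfer the holder of $s$ to the permanent slot at $a$, and put the new token in the new slot at $b$.

So the token cost plus the change in $\Phi$ is at most $d(s,a)$ for a match or phantom, and zero for a surprise. The schedule is lazy and costs at most $\OPT+L\le2L$.
\end{proof}

Rescale distances so that $2L=1$. It remains to play the slot game at cost $O(\log^5q)$ with probability at least $1/2$. For the analysis we append the opening of one more permanent slot, so that the game ends with an irregular operation. \emph{Checkpoint} $i$ is the moment just after the $i$th irregular operation. There are at most $q$ checkpoints and at most $q$ tokens.

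\subsubsection*{Step 2: Confining the tokens}

Set
\[
\ell=\lceil2\log_2q\rceil,\qquad \varepsilon=2^{-\ell},\qquad N=q+25/\varepsilon+1 .
\]
A \emph{route} from a point $z$ at checkpoint $i$ is a sequence of foreseen slots $s_1,\dots,s_p$ such that $s_1$ is open at the checkpoint and each $s_{j+1}$ is open when $s_j$ closes. Its length is $d(z,s_1)+\sum_jd(s_j,s_{j+1})$. Its \emph{saturation time} is the index of the regular operation that closes $s_p$, or $\infty$ if there is none. All of this is determined by the known list.

Rao's algorithm picks the state predicted to saturate last. We apply the same rule to routes, and repeat it to collect many well separated alternatives.

\begin{quote}
$\textsc{Launch}(z,i,g)$. Repeat $N$ times, or until there is no candidate. The candidates are the routes from $z$ at checkpoint $i$, of length at most $3\cdot2^{-g}$, whose slots are all at distance more than $\varepsilon$ from all slots of the routes already chosen in this launch. Choose a candidate with the latest saturation time.

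For each chosen route, output at most $3/\varepsilon+1$ points such that each of its slots is within $\varepsilon$ of one of them.
\end{quote}

Let $U_0^i$ be the set of locations of the first $i$ irregular operations. For $0\le g<\ell$, let $U_{g+1}^i$ consist of $U_g^i$ and the outputs of $\textsc{Launch}(z,i',g)$ for all $i'\le i$ and $z\in U_g^{i'}$. Put $U^i=U^i_\ell$. These sets grow with $i$, and $U^i$ is known at checkpoint $i$. Each level multiplies the size by at most $1+qN(3/\varepsilon+1)=q^{O(1)}$. Hence $|U^i|\le n_0$ for a number $n_0$ that depends only on $q$, with
\[
\ln n_0=O(\log^2q).
\]

A slot is \emph{covered} at checkpoint $i$ if it is within $3\varepsilon$ of $U^i$. In the \emph{confined game}, at each checkpoint all open uncovered slots close one after another, and then fresh copies of them open. \emph{Stage} $i$ runs from the end of stage $i-1$ through the closings at checkpoint $i$; the copies open at the start of the next stage. By identifying copies, any schedule for the confined game is a schedule for the original game.

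\begin{lemma}\label{lem:confine}
The confined game has a lazy schedule of cost at most $25$.
\end{lemma}

\begin{proof}
Start from a lazy schedule of cost at most $1$ for the original game. The \emph{walk} of a token is its birth point followed by the foreseen slots it occupies. We omit a final permanent slot, since permanent slots are always covered. A slot $s$ of the walk is \emph{marked} if the token is in it at some checkpoint, and $i(s)$ is the first such checkpoint. Call $s$ \emph{bad} if it is marked and not covered at checkpoint $i(s)$. Covered slots stay covered, so only bad slots need repair.

A \emph{piece of level $g$} is a consecutive part of a walk together with a center $z$. We require that its first element is within $2\varepsilon$ of $z$, and that $z\in U_g^{i(s)}$ for each of its marked slots $s$. Its length is the distance traveled from its first element to its last. It is \emph{short} if its length is at most $2^{-g}$, and \emph{long} otherwise. A whole walk, centered at its birth point, is a short piece of level $0$.

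We split a short piece $I$ of level $g<\ell$ with center $z$ as follows. For each marked $s\in I$, let $f(s)$ be the first slot of $I$, at or after $s$, that lies within $\varepsilon$ of a route chosen by $\textsc{Launch}(z,i(s),g)$, if there is one. Cut $I$ just before every $f(s)$. A part starting at $f(s)$ takes as its center an output of that launch within $2\varepsilon$ of $f(s)$. This point is in $U_{g+1}^{i(s)}$, and every marked $s'$ in the part has $i(s')\ge i(s)$. The initial part keeps the center $z$. So all parts are pieces of level $g+1$.

Keep splitting short pieces. In the end each walk is partitioned into long pieces and short pieces of level $\ell$. The latter lie within $3\varepsilon$ of their centers and contain no bad slot.

Consider a long piece $I'$ that contains a bad slot, and let $s$ be the first one. Suppose $I'$ was cut from a piece $I$ of level $g$ with center $z$. The first element of a piece is never bad, so $s$ is not first in $I'$. There is no cut inside $I'$, and therefore $f(s)$, if defined, is not in $I'$. Thus the tail of $I'$ starting at $s$ stays more than $\varepsilon$ away from every route chosen by $\textsc{Launch}(z,i(s),g)$.

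By laziness this tail is itself a route from $z$ at checkpoint $i(s)$. Its length is at most $2\varepsilon+2^{-g}\le3\cdot2^{-g}$. So it was a candidate in every round of the launch. It follows that the launch chose $N$ routes, none of which saturates before the tail.

We replace the tail by one of these routes. When $s$ closes at checkpoint $i(s)$, the token moves to the route and follows it. It leaves when the last slot of $I'$ closes, if that happens, and goes to the next slot of the original schedule. All slots of the route are covered from checkpoint $i(s)$ on. Measuring the entry and the exit through $z$, the added cost is at most $12\cdot2^{-g}$. This is at most $24$ times the length of $I'$. The long pieces are disjoint, so the total cost never exceeds $25$.

We make the replacements one at a time and avoid collisions as follows. The $N$ routes are pairwise more than $\varepsilon$ apart, so a token that travels distance $x$ visits at most $1+x/\varepsilon$ of them. The current schedule therefore visits at most $q+25/\varepsilon<N$ of the routes. We use one that it never visits.

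The result is a feasible schedule for the confined game. It is lazy except for the exits from the routes, and we remove this exception by the usual postponement of moves. Keep the tokens of a lazy copy matched optimally to those of the schedule. Tokens in a common slot can be matched to each other, by the triangle inequality. When a token of the copy is born or its slot closes, move it to the slot of its partner, which is then free in the copy. The cost of the copy plus the cost of the matching never exceeds the cost of the schedule.
\end{proof}

\subsubsection*{Step 3: A perturbed optimum that moves little}

A \emph{departure} is a birth or the closing of a slot in the confined game. List the departures in order as $u_1,\dots,u_T$. Form a bipartite graph by joining each departure to all slots that are open immediately after it. In addition, join each closing to its own slot.

A lazy schedule gives a matching that covers all departures. Match a departure to the slot to which its token moves, and match the closing of an empty slot to that slot. Conversely, suppose a matching of $u_1,\dots,u_t$ covers every slot closed so far. A closing that is not matched to its own slot then has that slot matched to an earlier departure. So the remaining edges form chains that start at births, and these chains are a lazy schedule. Its tokens end in the matched slots that are still open.

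We now give this graph random weights. The \emph{scales} are $r=4\varepsilon,8\varepsilon,\dots,2^\ell$. There are $\nu=2\ell-1$ of them. Put
\[
\lambda_1=\ln(20\nu q)=O(\log q),\qquad \lambda_2=\ln\big(20\nu(qn_0+1)\big)=O(\log^2q).
\]
All random variables below are independent.

\paragraph{Regions.}
For each scale $r$ and each $j\le q$, let $R_{r,j}$ be $r$ plus an exponential variable of mean $r/\lambda_1$. In stage $i$, the \emph{$r$-region} of a point $x$ is the least $j\le i$ with $d(x,U^j)\le R_{r,j}$. It is $0$ if there is no such $j$.

A slot that survives stage $i$ is covered, so its regions are nonzero and never change again. Hence each slot of the confined game has fixed regions throughout its life. A closing takes the location and regions of its slot, and a birth takes those of its birth point. Define
\[
c(u,s)=(\nu+1)\,d(u,s)+\sum_r3r\cdot\one[\text{$u$ and $s$ have different $r$-regions}].
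\]

In a given stage, two points $x,y$ have different $r$-regions with probability at most $\lambda_1d(x,y)/r$. To see this, consider the first $j$ for which $R_{r,j}$ reaches one of them. By memorylessness, it fails to reach the other with at most this probability.

The two ends of any edge belong to a common stage, and the schedule of Lemma~\ref{lem:confine} does not depend on the radii. So its matching has expected $c$-cost at most $25(\nu+1+3\nu\lambda_1)$. Let $\Gamma=O(\log^2q)$ be $20$ times this number. By Markov's inequality and a union bound, with probability at least $9/10$,
\begin{equation}\label{eq:good}
\text{this matching has $c$-cost at most $\Gamma$, and $R_{r,j}\le2r$ for all $r,j$.}
\end{equation}
From now on fix radii that satisfy \eqref{eq:good}.

\paragraph{Cells.}
Let $x$ be a slot or a departure. If its $r$-region is $j\ge1$, its \emph{labels} at scale $r$ are the triples $\alpha=(r,j,z)$ with $z\in U^j$, and we put $d_\alpha(x)=d(x,z)$. If its $r$-region is $0$, it has the single label $\alpha=(r,0)$, and $d_\alpha(x)=0$. Each label at scale $r$ receives an exponential variable $E_\alpha$ of mean $r/\lambda_2$. Define
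\[
\xi_r(x)=\max_\alpha\big(\min(E_\alpha,r)-d_\alpha(x)\big),\qquad \xi(x)=\sum_r\xi_r(x),
\]
where the maximum is over the labels of $x$ at scale $r$. If the maximizer is unique, call it $\cell_r(x)$.

The function $\xi_r$ takes values in $[-2r,r]$ and is $1$-Lipschitz within each region. Hence the edge weights $w(u,s)=c(u,s)+\xi(u)-\xi(s)$ always satisfy
\begin{equation}\label{eq:weights}
d(u,s)\le w(u,s)\le2c(u,s).
\end{equation}
Moreover, $\cell_r(x)=(r,j,z)$ implies $d(x,z)\le3r$. So a cell in a nonzero region has diameter at most $6r$.

\paragraph{The leader.}
Let $F_t$ be the minimum $w$-weight of a matching of $u_1,\dots,u_t$. By \eqref{eq:good} and \eqref{eq:weights},
\[
0=F_0\le F_1\le\dots\le F_T\le2\Gamma .
\]
An optimal matching for $t$ can be obtained from one for $t-1$ by augmenting along a single path from $u_t$. We maintain optimal matchings in this way, with a fixed rule for ties. Their sets of matched slots then satisfy $Y_t=Y_{t-1}\cup\{y_t\}$. If $u_t$ closes a slot outside $Y_{t-1}$, we match it to that slot. This is optimal because the edge has weight zero.

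By induction, $Y_t$ contains all closed slots. Therefore, if $u_t$ is a birth or closes a slot of $Y_{t-1}$, the new slot $y_t$ is open. So the open slots of $Y_t$ are the token positions of a lazy schedule that moves a token from $u_t$ to $y_t$. We call this schedule the \emph{leader}.

\begin{lemma}\label{lem:stable}
Let $\mathcal A$ be the event that $E_\alpha<r$ for every scale $r$ and every label $\alpha$ at that scale. Then $\Pr[\mathcal A]\ge19/20$, all cells are almost surely defined on $\mathcal A$, and
\[
Z=\sum_t\sum_r r\cdot\one[\cell_r(u_t)\ne\cell_r(y_t)]
\]
satisfies $\E[Z\cdot\one_{\mathcal A}]\le2\nu\lambda_2\Gamma=O(\log^5q)$.
\end{lemma}

\begin{proof}
The first claim is a union bound. The second holds because the variables are continuous and none is truncated on $\mathcal A$.

Fix $t$, a label $\alpha$ at scale $r$, and all variables except $v=E_\alpha$. The function $G(v)=F_t-F_{t-1}$ is nonnegative, continuous and piecewise linear. It is constant for $v\ge r$. The values of $v$ with $\cell_r(u_t)=\alpha$, if there are any, form a half-line with left endpoint $\theta\ge0$.

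A matching of $u_1,\dots,u_t$ onto a set $Y$ has weight equal to its $c$-cost plus $\sum_{t'\le t}\xi(u_{t'})-\sum_{s\in Y}\xi(s)$. For all but finitely many $v<r$, the derivative of $\xi(x)$ is $\one[\cell_r(x)=\alpha]$, and the derivative of $F_t$ is that of the weight of any optimal matching. Since $Y_t=Y_{t-1}\cup\{y_t\}$, all but two terms cancel in $G'$. For almost every $v\in(\theta,r)$ we get
\[
G'(v)=1-\one[\cell_r(y_t)=\alpha].
\]
With $\kappa=\lambda_2/r$, integration by parts gives
\[
\int_\theta^\infty G'(v)\,\kappa e^{-\kappa v}\,dv
=-G(\theta)\,\kappa e^{-\kappa\theta}+\kappa\int_\theta^\infty G(v)\,\kappa e^{-\kappa v}\,dv .
\]
The boundary term is nonpositive. Averaging over the other variables,
\[
\Pr\big[\mathcal A,\ \cell_r(u_t)=\alpha\ne\cell_r(y_t)\big]
\le\frac{\lambda_2}{r}\,\E\big[(F_t-F_{t-1})\one[\cell_r(u_t)=\alpha]\big].
\]
The events on the right are disjoint for different labels at scale $r$. Multiply by $r$ and sum over these labels and over $t$. Each scale contributes at most $\lambda_2\E[F_T]\le2\lambda_2\Gamma$.
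\end{proof}

\subsubsection*{Step 4: Playing the game}

We cannot simply follow the leader. It may move a great deal inside cells, and its moves in stage $i$ depend on $U^i$, which is known only when the irregular operation arrives. Instead we meet the leader at the end of each stage.

Let $H_i$ be the leader's token set at the end of stage $i$, with $H_0=\emptyset$. Let $\Delta_i$ be the increase of $F$ in stage $i$, and let $Z_i$ be the contribution of that stage to $Z$.

\begin{lemma}\label{lem:stage}
Almost surely on $\mathcal A$, stage $i$ has a schedule from $H_{i-1}$ to $H_i$ of cost $b_i=O(Z_i+\Delta_i+q\varepsilon)$.
\end{lemma}

\begin{proof}
Let $H^+$ be $H_{i-1}$ together with the birth point of this stage, if there is one. We first show that
\begin{equation}\label{eq:dist}
\dist(H^+,H_i)=O(Z_i+q\varepsilon).
\end{equation}
Follow a token of the leader from $x\in H^+$ to $x'\in H_i$. Both have nonzero regions at every scale. If $d(x,x')>6r$, their cells at scale $r$ differ, so one of this token's moves contributes $r$ to $Z_i$. Take the largest such scale. Unless it is $2^\ell$, the distance $d(x,x')$ is at most $12$ times the token's contribution. If there is no such scale, then $d(x,x')\le24\varepsilon$.

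This proves \eqref{eq:dist} unless $Z_i\ge2^\ell\ge q^2$. In that case we use the optimal matchings at the ends of stages $i-1$ and $i$. They describe schedules of cost at most $2\Gamma$ from the birth points to $H_{i-1}$ and to $H_i$. So $\dist(H^+,H_i)\le4\Gamma=O(Z_i)$.

Now take the optimal matching at the end of stage $i$. Its edges from earlier stages weigh at least the value of $F$ at the end of stage $i-1$. So its edges from stage $i$ weigh at most $\Delta_i$. By \eqref{eq:weights}, they describe a schedule for stage $i$ of cost at most $\Delta_i$, from some token set $Q$ to $H_i$. Adding the birth point to both sets does not change their distance, so $\dist(H_{i-1},Q)\le\dist(H^+,H_i)+\Delta_i$. Move from $H_{i-1}$ to $Q$ and follow this schedule.
\end{proof}

The player begins stage $i$ at $H_{i-1}$ and acts as follows.

\begin{quote}
For $\beta=1/q,\,2/q,\,4/q,\dots$, let plan $\beta$ be a schedule from $H_{i-1}$ of cost at most $\beta$ that handles as many upcoming regular operations as possible. Always follow the first plan that handles the current operation.

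When the irregular operation arrives, compute $U^i$, the weights of this stage and $H_i$. Switch to a cheapest schedule for the stage from $H_{i-1}$ to $H_i$. Give up if $H_i$ is undefined or some $R_{r,j}$ exceeds $2r$.
\end{quote}

A plan with $\beta\ge b_i$ handles all regular operations of the stage. By Lemma~\ref{lem:switch}, the stage costs $O(b_i+1/q)$. Since $q^2\varepsilon\le1$ and $\sum_i\Delta_i\le2\Gamma$, the whole game costs $O(Z+\Gamma)$.

By Lemma~\ref{lem:stable} and Markov's inequality, with probability at least $4/5$ we have \eqref{eq:good}, the event $\mathcal A$, and $Z\le40\nu\lambda_2\Gamma$. The game then costs $O(\log^5q)$. By Lemma~\ref{lem:reduce}, the taxis pay at most $C_0L\log^5m_0$ for an absolute constant $C_0$.

\subsection{Adjusting for Unknown Error and Robustness}\label{sec:robust}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After $t$ requests we can compute their optimal cost $\OPT_t$ and their least edit distance $m_t$ to a prefix of $\hat\sigma$. Both are nondecreasing in $t$, and $m_t\le m$. While $\OPT_t=0$ we serve the requests for free. Afterwards, let $L$ be the least power of two with $L\ge\OPT_t$. Let $m_0$ be the least number of the form $2^{2^j}$, $j\ge0$, with $m_0\ge m_t$.

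For the current pair $(m_0,L)$, follow a run of the algorithm above, simulated from the start of the input. If it gives up or is about to exceed its budget $C_0L\log^5m_0$, replace it by an independent run. The prefix for which the pair is admissible does not depend on our random choices, and each run completes that prefix with probability at least $1/2$. So each pair uses at most two runs in expectation.

The budget at least doubles whenever the pair changes. At the end $L\le2\OPT$ and $m_0\le\max(2,m^2)$. Lemma~\ref{lem:switch} bounds the expected cost by $O(\log^5(m+2))\cdot\OPT$.
\end{proof}

The same switching protects against a useless forecast. Alternate between our algorithm and any other, doubling a cost budget at each switch. In every realization this pays at most a constant times the smaller of the two costs. For $k$-server with distinct initial positions, \cite{OAI} gives an algorithm with expected cost $O(\log^2(k+1))\cdot\OPT$ on every metric. The combination has ratio
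\[
O\big(\min\{\log^5(m+2),\ \log^2(k+1)\}\big).
\]
This is our only use of \cite{OAI}.

\subsection{Comment on Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider guarantees for $k$-server that hold for all $k$ and all metrics, with no additive term and a ratio that is a nondecreasing function of the error alone.

(a) A deterministic algorithm has ratio $\Omega(m)$, and $\Omega(\eta^{1/3})$ on reorderings.

(b) No randomized algorithm has ratio $o(\log^2m)$, or $o(\log^2\eta)$ on reorderings.
\end{theorem}

\begin{proof}
Use $n=k+1$ points. We may assume that the servers occupy distinct points, leaving one \emph{hole}. Any sequence of at most $\mu$ requests is within edit distance $\mu$ of the empty forecast. It is also a prefix of a reordering of a fixed forecast, namely the one that requests each point $\mu$ times in a row. To obtain the reordering, append the unused requests in forecast order. This adds at most $2D$ to the optimal cost and gives $\eta\le2n\mu^2$.

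So a ratio of $f$ at error $m=\mu$, or at error $\eta=2n\mu^2$, gives an algorithm $A$ without advice that pays at most $f\cdot(\OPT+2D)$ on all sequences of length at most $\mu$.

(a) On the uniform metric, request the hole of $A$ exactly $\mu=k$ times. Some point is never requested, so $\OPT=1$ while $A$ pays at least $k$. Hence $f\ge k/3$.

(b) Bubeck, Coester and Rabani \cite{BCR} construct arbitrarily large connected graphs with $n$ vertices and unit edges on which the randomized ratio of $(n-1)$-server is $\Omega(\log^2n)$. We use $A$ with $\mu=6n^4$ to build an $O(f)$-competitive algorithm on such a graph, which proves the claim.

Work in phases, each starting with the hole at a fixed vertex. Let $W(x)$ be the least cost of serving the phase so far and ending with the hole at $x$. End the phase when $\min W\ge2n$. The offline optimum pays at least $n$ in a complete phase, and all values of $W$ are integers at most $3n$.

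Call $x$ \emph{essential} if $W(x)<W(y)+d(x,y)$ for all $y\ne x$. A request at an inessential point leaves $W$ unchanged. A request at an essential point raises $W$ there and makes the point inessential. The latter happens at most $3n^2$ times per phase.

Pass only these requests to a fresh copy of $A$, each followed by $n$ sweeps through the inessential points. This sequence has length at most $\mu$ and optimal cost at most $3n$. If the hole of $A$ visits an essential point during the sweeps, put our hole there. Otherwise $A$ has paid at least $n$ in the sweeps, and we choose any essential point. Our hole is always essential, so all other requests are free. We pay at most three times the cost of $A$, plus $n$ to start the phase. This is $O(fn)$ per phase in expectation.
\end{proof}

\section{Conclusion}

With predicted arrival times, the square-root dependence that Rao found for uniform task systems holds for every task system, and in that generality it is optimal even with randomization. For $k$-server and $k$-taxi, randomization reduces the dependence to polylogarithmic on every metric space. The number of mistakes in the forecast can then replace the number of servers and the size of the space in the competitive ratio.

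\subsection{Future Work}

The exponent in Theorem~\ref{thm:main} is between $2$ and $5$, and we have not determined it. One logarithm would disappear if Lemma~\ref{lem:confine} held with polynomially many points. Theorem~\ref{thm:main} also counts all errors in the input, whereas Theorem~\ref{thm:mts} depends only on the error per unit of optimal cost. We do not know whether $k$-server has a ratio polylogarithmic in $mD/\OPT$ on every metric. Finally, the deterministic ratio of $k$-server under timing errors lies between $\eta^{1/3}$ and $\eta^{1/2}$.

\begin{thebibliography}{99}
\bibitem{ACEPS} A. Antoniadis, C. Coester, M. Eli\'a\v{s}, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML 2020.
\bibitem{APT} Y. Azar, D. Panigrahi, N. Touitou. Online graph algorithms with predictions. SODA 2022.
\bibitem{BBMN} N. Bansal, N. Buchbinder, A. Madry, J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. J. ACM, 2015.
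\bibitem{Bar} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
\bibitem{BFU} Y. Bartal, N. Fandina, S. W. Umboh. Online probabilistic metric embedding: a general framework for bypassing inherent bounds. SODA 2020.
\bibitem{BLS} A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. J. ACM, 1992.
\bibitem{BCR} S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC 2023.
\bibitem{BCLL} S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SIAM J. Comput., 2021.
\bibitem{BCLLM} S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, A. Madry. $k$-server via multiscale entropic regularization. STOC 2018.
\bibitem{CLWX} Z. Chen, Y. Liang, X. Wang, J. Xin. Optimal consistency--robustness tradeoffs for the learning-augmented $k$-server problem. arXiv:2612.31462, 2026.
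\bibitem{CSW} N. Christianson, J. Shen, A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. AISTATS 2023.
\bibitem{CK} C. Coester, E. Koutsoupias. The online $k$-taxi problem. STOC 2019.
\bibitem{CTT} C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. ICML 2026. arXiv:2606.05380.
\bibitem{FRR} A. Fiat, Y. Rabani, Y. Ravid. Competitive $k$-server algorithms. J. Comput. Syst. Sci., 1994.
\bibitem{GKP} A. Gupta, A. Kumar, D. Panigrahi. Poly-logarithmic competitiveness for the $k$-taxi problem. SODA 2024.
\bibitem{JPS} Z. Jiang, D. Panigrahi, K. Sun. Online algorithms for weighted paging with predictions. ICALP 2020.
\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
\bibitem{KP} B. Kalyanasundaram, K. Pruhs. Online weighted matching. J. Algorithms, 1993.
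\bibitem{KMV} S. Khuller, S. G. Mitchell, V. V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. Theor. Comput. Sci., 1994.
\bibitem{LV} T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
\bibitem{MPX} G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
\bibitem{OAI} OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, September 2026. \url{github.com/openai/math}.
\bibitem{Rao} K. Rao. Metrical task systems with online machine learned advice. arXiv:2012.09394, 2020.
\bibitem{Roh} D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. SODA 2020.
\end{thebibliography}

\end{document}
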